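# Parameter Tuning for GPU-Accelerated Linear Programming: Pseudo-dimension Linear in the Iteration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order LP solver (cu)PDLP is sensitive to its primal-weight smoothing parameter $\theta$ and its preconditioning parameter $\alpha$. Consider LPs with $n$ variables and $m$ constraints, and runs with at most $S$ epochs of at most $T$ iterations. Prasad and Sharma bounded the pseudo-dimension of tuning $(\theta,\alpha)$ by a quantity that grows like $(n+m)^2+(ST)^{4.6}$. For the preconditioner treated in their proofs, we improve this to $O((n+m)(S^2+ST\log ST))$. For the $\ell_p$-norm preconditioner in their pseudocode, which those proofs do not cover, we prove $O((n+m+\nu+S)^2+(n+m)ST)$, where $\nu$ counts the distinct magnitudes in the constraint matrix. Neither bound depends on the norm of the matrix. We also prove a lower bound for the complete solver. For LPs of any fixed, sufficiently large size and $11\ln(2T)\le S\le T$, the pseudo-dimension is $\Theta(ST)$.

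## 1 Introduction

Linear programs (LPs) too large for matrix factorization are increasingly solved by first-order methods. A leading example is PDLP [2], together with its GPU version cuPDLP [9]. It adds diagonal preconditioning, a line search, averaging, restarts and primal weight updates to the primal-dual hybrid gradient (PDHG) method [5].

Prasad and Sharma [16] asked how many training instances are needed to tune this solver. Write $d=n+m$ for the size of the LP and $H=ST$ for the iteration budget. Their main theorem [16, Theorem 4.6] bounds the pseudo-dimension of tuning $(\theta,\alpha)$ by

$$O\big((d+H^{2.3}\widetilde K)^2+H^{2.3}\widetilde K I\big). \tag{1}$$

Here $\widetilde K=\sup\log\|K\|_2$ over all constraint matrices $K$, and $I$ counts inequality constraints and finite variable bounds. For $\theta$ alone they obtain $O(H^{4.6}\widetilde K^2+H^{2.3}\widetilde KI)$. We show that the correct exponent of $H$ is one when $\log T\lesssim S\le T$.

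**Our contributions.** In Section 3 we prove a pseudo-dimension bound for programs that do a great deal of arithmetic but take few exponentials and logarithms.

In Section 4 we apply it to PDLP. We distinguish three forms of the preconditioner, because the proofs in [16] use a different formula from the pseudocode in [16].

| Tuned parameters | Preconditioner | Our upper bound |
|---|---|---|
| $\theta$ | any of the three | $O(S^2+H\min\{d,H\log d\})$ |
| $(\theta,\alpha)$ | (E), from the proofs in [16] | $O(d\,(S^2+H\log H))$ |
| $(\theta,\alpha)$ | (P), from Pock and Chambolle [14] | $O((d+\nu)(S^2+H\log d))$ |
| $(\theta,\alpha)$ | (N), from the pseudocode in [16] | $O((d+\nu+S)^2+dH)$ |

For (E), our bound is $O(dH^2)$ for all $S$ and $T$, which is below even the cross term $dH^{2.3}$ of (1). For (N), our bound is at most (1) when $\nu=O(d+H^{2.3})$, which includes all matrices with $O(d)$ nonzeros. For (N) with larger $\nu$ we do not recover (1), and the argument of [16] does not establish it either.

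Finally, we construct $\Omega(H\min\{\log\min(n,m),H^{0.4}\})$ feasible, bounded LPs that are shattered by $\theta$ alone, and likewise for $\alpha$. The iteration counts are separated by $\Omega(H)$, so the lower bound carries over to the generalization error.

**Related work.** Appendix A discusses the closest results and the origins of the techniques we use.

## 2 Problem Formulation and Background

An instance is an LP $\min\{c^\top x: Gx\ge h,\ Ax=b,\ \ell\le x\le u\}$ with at most $n$ variables and at most $m$ constraints. Let $K$ stack $G$ and $A$, and let $q$ stack $h$ and $b$. We assume that $K$ has no zero row or column. Let $\nu$ bound the number of distinct nonzero values of $|K_{ji}|$; the number of nonzeros is always a valid choice. As in [16], arithmetic is exact.

**PDHG.** Let $X=[\ell,u]$, and let $Y$ be the set of dual vectors that are nonnegative on the inequality rows. A step with step size $\eta$ and primal weight $\omega$ is

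$$x'=\operatorname{proj}_X\!\big(x-\tfrac\eta\omega(c-K^\top y)\big),\qquad y'=\operatorname{proj}_Y\!\big(y+\eta\omega(q-K(2x'-x))\big). \tag{2}$$

**PDLP.** After preconditioning, PDLP starts at the origin with $\eta=1/\|K\|_\infty$. It sets $\omega=\|c\|_2/\|q\|_2$ if both norms are at least $10^{-12}$, and $\omega=1$ otherwise. It runs at most $S$ epochs of at most $T$ iterations each.

An iteration takes one step (2), chosen by a line search, and forms the step-weighted average of the epoch's iterates. The *candidate* is the current iterate if its KKT error is smaller than that of the average, and is the average otherwise. The run stops if the current iterate passes the termination test.

An epoch ends after $T$ iterations or when a restart condition holds. The next epoch starts from the latest candidate. Let $\Delta x,\Delta y$ be the differences between the two epochs' starting points. If both have norm above $10^{-12}$, then

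$$\omega\leftarrow(\|\Delta y\|_2/\|\Delta x\|_2)^{\theta}\,\omega^{1-\theta}.$$

Appendix B gives the remaining rules. The norm $\|K\|_\infty$ may be read as the largest absolute entry or as the largest absolute row sum. Our results hold for both readings, except that the joint upper bound for (P) uses the first.

**Preconditioning.** PDLP first applies ten Ruiz rounds. Each divides every row and column by the square root of its largest absolute entry. It then replaces $(K,c,q,\ell,u)$ by $(D_1KD_2,D_2c,D_1q,D_2^{-1}\ell,D_2^{-1}u)$, with one of the following diagonal scalings.

| | $(D_1)_{jj}$ | $(D_2)_{ii}$ |
|---|---|---|
| (E) | $\lVert K_{j,\cdot}\rVert_2^{\,2-\alpha}$ | $\lVert K_{\cdot,i}\rVert_2^{\,\alpha}$ |
| (P) | $(\sum_i\lvert K_{ji}\rvert^{2-\alpha})^{-1/2}$ | $(\sum_j\lvert K_{ji}\rvert^{\alpha})^{-1/2}$ |
| (N) | $\lVert K_{j,\cdot}\rVert_{2-\alpha}^{-1/2}$ | $\lVert K_{\cdot,i}\rVert_{\alpha}^{-1/2}$ |

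**Generalization.** Let $u_{\theta,\alpha}$ map an instance to its iteration count, and let $\mathcal U=\{u_{\theta,\alpha}:\theta\in[0,1],\ \alpha\in(0,2)\}$. The subclass $\mathcal U_\theta$ fixes $\alpha=1$, and $\mathcal U_\alpha$ fixes $\theta=1/2$.

The pseudo-dimension $\operatorname{Pdim}$ is the largest number of instances, each with a threshold, on which the class realizes every pattern of values above and below the thresholds. With $N$ training instances, the expected maximum difference between training and test performance is $O(H\sqrt{\operatorname{Pdim}/N})$.

We assume $H\ge\max\{2,\ln^2d\}$. Otherwise our upper bounds hold with $H$ replaced by this maximum.

## 3 Tuning Programs with Few Transcendental Operations

The analysis in [16] lengthens a Pfaffian chain at every line-search trial, and the resulting bound is quadratic in the chain length. The following model charges divisions separately from exponentials and logarithms.

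**Definition 3.1 (Register programs).** A register program with input $(\theta,\alpha)$ consists of real numbers $a_1,\dots,a_\rho$ and a finite rooted tree whose leaves carry outputs. The variables at a node are $\theta,\alpha,e^{a_1\alpha},\dots,e^{a_\rho\alpha}$ and the registers created at its ancestors. Each internal node is of one of two kinds.

- An *assignment* creates a register with value $f/g$, $\exp f$ or $\ln f$, where $f,g$ are polynomials in the variables.
- A *test* selects a child according to the signs of at most $W$ polynomials in the variables.

All operations must be defined along the path of every admissible input. The program has *type* $(L,s,\rho,\Delta,W,\Lambda)$ if:

- every path has at most $L$ nodes, of which at most $s$ are exponentials or logarithms;
- all polynomials have degree at most $\Delta$;
- admissible inputs reach at most $\Lambda$ leaves.

Khovanskii's theorem would charge $\rho^2$ for the functions $e^{a_i\alpha}$. Since they all depend on one variable, a linear charge is also possible. A solution of a square system is *nondegenerate* if the Jacobian is nonsingular there.

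**Lemma 3.2.** Consider $r$ equations in the real unknowns $\alpha,z_1,\dots,z_{r-1}$. Suppose each is a polynomial of degree at most $\Delta$, where $\Delta\ge2$, in the unknowns and in $e^{z_1},\dots,e^{z_s},e^{a_1\alpha},\dots,e^{a_\rho\alpha}$. Then the number of nondegenerate solutions is at most

$$\exp O\big((\rho+1)(s^2+s\log(r\Delta)+r\log\Delta)\big).$$

**Theorem 3.3 (Pseudo-dimension of register programs).** Suppose that, for every instance, performance as a function of $(\theta,\alpha)$ is computed by a program of type $(L,s,\rho,\Delta,W,\Lambda)$ with $2\le\Delta\le2^L$. Then the pseudo-dimension is

$$O\Big(\log(\Lambda W)+\min\big\{(\rho+s)^2+L\log\Delta,\ \ (\rho+1)(s^2+L\log\Delta)\big\}\Big).$$

*Proof sketch.* With two parameters, counting sign patterns only requires studying two tested functions at a time. We keep their registers as unknowns, each with one defining equation. This gives a system with $O(L)$ unknowns, degree $O(\Delta)$ and $O(\rho+s)$ exponentials. Khovanskii's theorem gives the first term of the minimum, and Lemma 3.2 gives the second. Appendix C proves both statements in full. ∎

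## 4 Tuning PDLP Parameters

**Lemma 4.1 (Structure of PDLP).** On every instance, the iteration count is computed by a register program with $W=d^{O(1)}$, $\log\Lambda=O(dH)$, and the following parameters.

| | $L$ | $s$ | $\rho$ | $\Delta$ |
|---|---|---|---|---|
| $\alpha$ fixed | $O(H)$ | $O(S)$ | $0$ | $O(\min\{d,H\})$ |
| (E) | $O(H)$ | $O(S)$ | $O(d)$ | $O(\min\{d,H\})$ |
| (P) | $O(H)$ | $O(S)$ | $O(d+\nu)$ | $O(d^2)$ |
| (N) | $O(H+d)$ | $O(S+d)$ | $O(d+\nu)$ | $O(\min\{d,H\})$ |

When $\alpha$ is fixed, we also have $\log\Lambda=O(H^2\log d)$.

*Proof sketch.* A whole run makes only $O(H)$ line-search trials (Lemma B.1). After initialization, exponentials and logarithms occur only at restarts. Once the step sizes are stored in registers, the degrees of the iterates grow additively. The full proof is in Appendix D.1. ∎

### 4.1 Main Pseudo-dimension Bounds

**Theorem 4.2 (Tuning $\theta$).** For each of the three scalings,

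$$\operatorname{Pdim}(\mathcal U_\theta)=O\big(S^2+H\min\{d,\,H\log d\}\big).$$

**Theorem 4.3 (Tuning $\theta$ and $\alpha$ jointly).** We have $\operatorname{Pdim}(\mathcal U_\alpha)\le\operatorname{Pdim}(\mathcal U)$, and

$$\operatorname{Pdim}(\mathcal U)=\begin{cases}O\big(\min\{d(S^2+H\log H),\ (d+S)^2+dH\}\big)&\text{for (E)},\\ O\big(\min\{(d+\nu)(S^2+H\log d),\ (d+\nu+S)^2+dH\}\big)&\text{for (P)},\\ O\big((d+\nu+S)^2+dH\big)&\text{for (N)}.\end{cases}$$

*Proof of Theorems 4.2 and 4.3.* Substitute the rows of Lemma 4.1 into Theorem 3.3. Since $H\ge\ln^2d$, enlarging $L$ by a constant factor ensures $\Delta\le2^L$. ∎

### 4.2 A Lower Bound for the Complete Solver

In this subsection $\nu$ is unrestricted.

**Theorem 4.4 (Lower bound for either parameter).** There is an absolute constant $C_0$ with the following property. Let $n,m,H\ge C_0$ and $S\ge11\ln(2T)$. Fix any of the three scalings and any termination tolerance $\varepsilon\in(0,1)$. Then there are

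$$\Omega\big(H\min\{\log\min(n,m),\ H^{0.4}\}\big)$$

feasible, bounded LPs with a common constraint matrix such that, for every subset of them, some function in $\mathcal U_\theta$ is at least $H/2$ on the subset and at most $H/4$ on its complement. The same statement holds for $\mathcal U_\alpha$.

*Proof sketch.* One dual variable, the *clock*, moves steadily and determines the step sizes and restarts. The tuned parameter slightly changes its speed. The clock passes this information to a block of tiny variables, the *ring*. On the ring, PDHG approximately iterates a sawtooth map and exposes $J$ new bits of the parameter per iteration.

Instance $(k,j)$ fails the gap test before iteration $k$ and fails the dual feasibility test after iteration $k$. At iteration $k$ it terminates exactly when the $j$th exposed bit is zero. The full proof is in Appendix D.2. ∎

**Corollary 4.5 (Tightness in the iteration budget).** Fix $n,m\ge C_0$, and let $11\ln(2T)\le S\le T$ and $H\ge C_0$. Then $\mathcal U_\theta$, $\mathcal U_\alpha$ and $\mathcal U$ all have pseudo-dimension $\Theta(ST)$. For $N\ge H$, their worst-case expected uniform generalization error is $\Theta(H\sqrt{H/N})$.

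*Proof.* Since $S^2\le H$, only the lower bound on the error remains. Take the uniform distribution on $D$ of the instances from Theorem 4.4, with $D=\Theta(H)$ and $D\le H$. Let $e_i$ be the empirical frequency of instance $i$ minus $1/D$.

Apply the theorem to $\{i:e_i>0\}$ and to its complement. The two resulting signed errors differ by at least $H\|e\|_1/4$. Each sample count is binomial with mean $N/D\ge1$, so its mean absolute deviation is $\Omega(\sqrt{N/D})$. Hence $\mathbb E\|e\|_1=\Omega(\sqrt{D/N})$. ∎

## 5 Conclusions and Future Research

For LPs of fixed size and $\log T\lesssim S\le T$, the pseudo-dimension of tuning PDLP is linear in the iteration budget. Three questions remain open.

1. The coefficient of $H$ is logarithmic in the LP size in our lower bound and linear in our upper bounds. Which is correct?
2. Is the term $S^2$ necessary when epochs are short?
3. Can the dependence on $\nu$ be removed for (P) and (N)?

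Our hard instances use numbers of extreme magnitude, so well-scaled distributions may need far fewer samples.

## A Additional Related Work

**Data-driven algorithm design.** The bounds of [16] use the Pfaffian framework of [3]. We know of no later improvement of them and of no earlier lower bound for PDLP. Nguyen and Nguyen [12] prove sharp bounds for piecewise polynomial training and validation objectives, a setting without exponentials or logarithms.

The closest lower bound is due to Sharma [17]. He uses an expanding map to show that tuning the step size of gradient descent has pseudo-dimension at least linear in the number of iterations. His objectives are piecewise quadratic and may be discontinuous. Our expanding map has to be realized by an LP and survive all of PDLP's adaptive rules.

**Techniques.** Counting computation paths goes back to Goldberg and Jerrum [6]. Keeping intermediate values as unknowns and counting components of level sets is the method of Karpinski and Macintyre [7]. The Rolle step in Lemma 3.2 is Khovanskii's [8]; we stop it early and finish by elimination. Bit extraction and stage-by-stage sign counting appear in [4]. Amortizing a line search over a run is standard; see, for example, [11].

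## B Omitted PDLP Details

### B.1 Termination and Restarts

Let $\lambda$ be the projection of $c-K^\top y$ onto the vectors with $\lambda_i\le0$ whenever $\ell_i=-\infty$ and $\lambda_i\ge0$ whenever $u_i=\infty$. Define the residuals and objective values

$$r_p=(Ax-b,\,(h-Gx)_+),\qquad r_d=c-K^\top y-\lambda,$$

$$o_p=c^\top x,\qquad o_d=q^\top y+\ell^\top\lambda^+-u^\top\lambda^-.$$

The termination test is evaluated on the original instance and requires

$$|o_d-o_p|\le\varepsilon(1+|o_d|+|o_p|),\quad\|r_p\|_2\le\varepsilon(1+\|q\|_2),\quad\|r_d\|_2\le\varepsilon(1+\|c\|_2).$$

The KKT error is evaluated on the preconditioned instance:

$$\mathtt{kkt}^2=\omega^2\|r_p\|_2^2+\omega^{-2}\|r_d\|_2^2+(o_d-o_p)^2.$$

After iteration $t$ of an epoch, which is iteration $k$ overall, a restart occurs in any of three cases:

1. The candidate's error is at most $0.2$ times that of the epoch's starting point.
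2. It is at most $0.8$ times that error and exceeds the previous candidate's error.
3. $t\ge0.36k$.

The third condition is that of [9]. It is printed with the opposite inequality in [16]. Our upper bounds hold for either version.

### B.2 The Line Search

A *trial* in iteration $k$ computes (2) and

$$\bar\eta=\frac{\omega\|x'-x\|_2^2+\|y'-y\|_2^2/\omega}{2(y'-y)^\top K(x'-x)},\qquad \eta'=\min\big\{(1-(k+1)^{-0.3})\bar\eta,\ (1+(k+1)^{-0.6})\eta\big\},$$

with $\bar\eta=\infty$ if the denominator is not positive. The trial is accepted if $\eta\le\bar\eta$. In either case the next trial uses $\eta'$. We number iterations from $k=1$, since $k=0$ can produce a zero step size. Our proofs also apply if the denominator is replaced by its absolute value.

Lemma B.1 of [16] allows $O(H^{1.3}\widetilde K)$ trials in each iteration. We bound the total instead.

**Lemma B.1.** A run makes $O(H)$ trials.

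*Proof.* At most $H$ trials are accepted. By Cauchy–Schwarz and the AM–GM inequality, $\bar\eta\ge1/\|K\|_2\ge1/(d\|K\|_\infty)$. So every rejected step size exceeds $1/d$ times the initial one.

A rejection multiplies the step size by at most $\exp(-(H+1)^{-0.3})$. All acceptances together multiply it by at most

$$\prod_{k=1}^H(1+(k+1)^{-0.6})\le\exp(2.5(H+1)^{0.4}).$$

If there is an $r$th rejection, it follows that

$$r-1\le(H+1)^{0.3}\big(2.5(H+1)^{0.4}+\ln d\big)=O(H).\qquad∎$$

## C Proofs from Section 3

We use four known results.

- **Sign patterns** ([7]; [1, Theorem 7.6]). Let $g_1,\dots,g_r:\mathbb R^2\to\mathbb R$ be smooth, and let $B\ge1$. Suppose every regular level set of every map formed by one or two of them has at most $B$ components. Then $(\mathbf 1[g_i\ge0])_i$ takes $O(Br^2)$ values.
- **Khovanskii** [8]. Consider $r$ equations in $x\in\mathbb R^r$, each polynomial of degree at most $\Delta$ in $x$ and in $p$ exponentials of linear forms. They have at most $2^{p(p-1)/2}\Delta^r(r\Delta+1)^p$ nondegenerate solutions.
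- **Perron** [13]. Any $r+1$ nonconstant real polynomials in $r$ variables satisfy a nonzero polynomial relation of degree at most the product of their degrees.
- **Exponential polynomials** [15, Part V, Problem 75]. If the $p_i$ are nonzero polynomials and the real numbers $b_i$ are distinct, then $\sum_ip_i(\alpha)e^{b_i\alpha}$ has fewer than $\sum_i(\deg p_i+1)$ real zeros.

### C.1 Proof of Lemma 3.2

Allow the equations to have different degree bounds, each at least one, with product at most $\Pi$ and sum at most $\Sigma$. Let $\mathcal N_s(\Pi,\Sigma)$ be the supremum of the number of nondegenerate solutions of such square systems. We use repeatedly that finitely many nondegenerate solutions persist under small perturbations.

**The case $s=0$.** Take $M\ge1$ nondegenerate solutions of $F_1=\dots=F_r=0$. Perturb the $a_i$ so that they are linearly independent over $\mathbb Q$. Regard each $F_i$ as a polynomial in $(\alpha,z,w)$, where $w_i$ stands for $e^{a_i\alpha}$.

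Apply Perron's theorem to $\alpha,w_1,\dots,w_\rho,F_1,\dots,F_r$. It gives a nonzero polynomial $\Psi$ of degree at most $\Pi$ with $\Psi(\alpha,w,F)\equiv0$. Choose a small $y\in\mathbb R^r$ with $\Psi(\cdot,\cdot,y)\not\equiv0$. The system $F=y$ has at least $M$ nondegenerate solutions, and each satisfies

$$\Psi(\alpha,e^{a_1\alpha},\dots,e^{a_\rho\alpha},y)=0.$$

Distinct monomials in $w$ give distinct frequencies. So this equation has fewer than $(\Pi+1)^{\rho+1}$ roots $\alpha$.

Fix one root. At a nondegenerate solution, some $r-1$ of the equations have a nonsingular Jacobian in $z$. Bézout's theorem therefore allows at most $r\Pi$ values of $z$. Since $r\le\Sigma$,

$$\mathcal N_0(\Pi,\Sigma)\le\Sigma\,(\Pi+1)^{\rho+2}. \tag{3}$$

**Removing one exponential.** Take $M$ nondegenerate solutions. Replace $e^{z_s}$ by a new unknown $v$, obtaining equations $G_1=\dots=G_r=0$. The solutions become nondegenerate solutions of $G=0$, $\psi=1$, where $\psi=ve^{-z_s}$.

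By Sard's theorem, we can perturb the constant terms so that $0$ is a regular value of $G$. Then $\Gamma=\{G=0\}$ is a smooth curve and a closed set. Similarly, replace the level $1$ by a nearby regular value of $\psi|_\Gamma$. Mark $M$ points of $\Gamma$ at that level.

Orient $\Gamma$ using the gradients of the $G_i$. The derivative of $\psi$ along $\Gamma$ then has the sign of

$$\mathcal J=\det(dG_1,\dots,dG_r,\ dv-v\,dz_s).$$

This is a polynomial of degree at most $\Sigma+1$ that does not involve $e^{z_s}$. Successive crossings of a regular level have opposite directions. So $\mathcal J$ changes sign on every arc between successive marked points.

There are $M-M'$ such arcs, where $M'$ counts the noncompact components containing a marked point. For a small regular value $\epsilon$ of $\mathcal J|_\Gamma$, the system $G=0$, $\mathcal J=\epsilon$ therefore has at least $M-M'$ nondegenerate solutions. The $M'$ noncompact components are unbounded, so a large generic sphere meets each of them transversally. A sphere has degree $2\le\Sigma+1$. Hence

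$$\mathcal N_s(\Pi,\Sigma)\le2\,\mathcal N_{s-1}\big(\Pi(\Sigma+1),\ 2\Sigma+1\big).$$

Start from $\Pi=\Delta^r$ and $\Sigma=r\Delta$. After $s$ steps the product is $\Delta^r(r\Delta+1)^s2^{s(s-1)/2}$ and the sum is less than $2^s(r\Delta+1)$. Now apply (3). ∎

### C.2 Proof of Theorem 3.3

Suppose $N$ instances are shattered, and fix a set $\Phi$ of $2^N$ witnessing parameters.

**Step 1: globally smooth tests.** Consider every test that some point of $\Phi$ reaches on one of the instances. Along the path to that test, replace each assignment $f/g$ by $fg/(g^2+\epsilon)$, and each $\ln f$ by $\frac12\ln(f^2+\epsilon)$. Every tested polynomial becomes a smooth function $g_\epsilon$ on all of $\mathbb R^2$. At a parameter that reaches the test, $g_\epsilon$ tends to the true tested value as $\epsilon\downarrow0$.

Only finitely many true values arise from $\Phi$. Choose $\gamma>0$ smaller than half of every nonzero magnitude among them. Then choose $\epsilon$ so that all approximation errors are below $\gamma$. The signs of $g_\epsilon\pm\gamma$ now determine the true sign, including when it is zero.

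By induction along the trees, the signs of at most $2N\Lambda LW$ smooth functions determine all $N$ outputs at each point of $\Phi$. Thus

$$2^N=O\big(B\,(N\Lambda LW)^2\big), \tag{4}$$

where $B$ is the component bound in the sign-pattern theorem.

**Step 2: counting components.** Fix a regular level set of one or two of these functions. Make every register on their paths an unknown $z$. For a quotient, a logarithm and an exponential respectively, impose

$$z(g^2+\epsilon)=fg;\qquad (e^{z})^2=f^2+\epsilon;\qquad z'=f\ \text{ and }\ z=e^{z'}.$$

These equations determine the new unknowns uniquely. Their Jacobian in the new unknowns is triangular with nonzero diagonal. Adding the level equations therefore gives a closed submanifold of $\mathbb R^{O(L)}$, cut out by equations with independent gradients and diffeomorphic to the level set.

The squared distance to a generic point is a Morse function on this manifold [10, Theorem 6.6]. It attains a minimum on each component. Each such minimum gives a nondegenerate solution of the Lagrange multiplier system.

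That system has $O(L)$ unknowns and degree $O(\Delta)$. It involves at most $2\rho$ exponentials of multiples of $\alpha$ and at most $2s$ exponentials of other unknowns. For any $p\ge0$, the assumption $\Delta\le2^L$ gives

$$p\log(L\Delta)\le p^2+\log^2(L\Delta)=p^2+O(L\log\Delta).$$

So Khovanskii's theorem gives $\log B=O((\rho+s)^2+L\log\Delta)$, and Lemma 3.2 gives $\log B=O((\rho+1)(s^2+L\log\Delta))$. Taking logarithms in (4) finishes the proof. ∎

## D Proofs from Section 4

### D.1 Proof of Lemma 4.1

**Ruiz coordinates.** Let $(K,c,q,\ell,u)$ now denote the data after the Ruiz rounds. They do not depend on the parameters. Put $P=D_2^2$ and $Q=D_1^2$, and multiply the primal and dual iterates by $D_2$ and $D_1$. A trial becomes

$$x'=\operatorname{proj}_X\!\big(x-\tfrac\eta\omega P(c-K^\top y)\big),\qquad y'=\operatorname{proj}_Y\!\big(y+\eta\omega Q(q-K(2x'-x))\big).$$

Squared norms of primal and dual displacements acquire the weights $P^{-1}$ and $Q^{-1}$. In the initial weight and the KKT error, squared norms of $c$ and $r_d$ acquire the weight $P$, and those of $q$ and $r_p$ acquire the weight $Q$. The denominator of $\bar\eta$, the objective values and the termination test involve neither matrix.

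**Preconditioning.** If $\alpha$ is fixed, $P$ and $Q$ are constants. Otherwise we proceed as follows.

- For (E), each entry of $D_1^{\pm1}$ and $D_2^{\pm1}$ is a constant times a function $e^{a\alpha}$. So $\rho\le2d$.
- For (P), each $|K_{ji}|$ is the product of an original magnitude, a row factor and a column factor. So the $d$ power sums are cubic polynomials in $2(d+\nu)$ functions $e^{a\alpha}$. Store the reciprocal of their product in one register. All entries of $P^{\pm1}$ and $Q^{\pm1}$ are then polynomials of degree $O(d)$.
- For (N), take the logarithm of each power sum, divide by $2\alpha$ or $2(2-\alpha)$, and exponentiate with both signs. This stores $D_1^{\pm1}$ and $D_2^{\pm1}$ using $O(d)$ assignments.

One test, with $d^{O(1)}$ polynomials and at most $d^2$ children, locates the largest $Q_{jj}P_{ii}K_{ji}^2$. For (E) and (N) it can locate the largest row sum instead. The initial $\eta$ and $\omega$ then need $O(1)$ nodes, with square roots taken by $\ln$ and $\exp$.

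**Iterations.** Store $\eta$, $\bar\eta$ (when finite), $\omega^{\pm1}$, the epoch's sum of step sizes and its reciprocal in new registers whenever they change. The *state* consists of the current iterate, the epoch's weighted sum of iterates, its starting point and the latest candidate. Keep these $O(d)$ coordinates as polynomials.

A trial and the checks that follow it need $O(1)$ assignments and $O(1)$ tests of $O(d)$ polynomials each. These tests settle the projections, the line search, and the signs of the residuals, reduced costs, objective values and gap. They then settle the squared KKT and termination comparisons. A weight update needs $O(1)$ nodes, including $O(1)$ exponentials and logarithms. Lemma B.1 now gives the claimed $L$ and $s$.

**Degrees.** On a fixed branch, the new state is affine in the old state. Its coefficients have bounded degree in the registers and the entries of $P$ and $Q$. So an iteration raises the degree of the state by $O(1)$, or by $O(d)$ for (P). Rejected trials leave the state unchanged. Every tested or assigned polynomial is at most quadratic in the state, with coefficients of bounded degree in the registers and the entries of $P^{\pm1},Q^{\pm1}$.

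Copy the state into new registers after every $d$ iterations. This adds $O(H)$ assignments and gives the claimed $\Delta$.

**Leaves.** There are $O(H)$ tests of $O(d)$ polynomials on each path, so $\Lambda\le d^2\,3^{O(dH)}$.

For fixed $\alpha$ there are only $O(H)$ variables. By Warren's theorem [18, 6], $r\ge2$ polynomials of degree at most $\Delta$ in $V$ variables have $(r\Delta)^{O(V)}$ sign vectors. Each test therefore has $d^{O(H)}$ reachable children, and $\log\Lambda=O(H^2\log d)$. ∎

### D.2 Proof of Theorem 4.4

We treat two cases together. In *case $\theta$* we tune $\theta$ with $\alpha=1$. In *case $\alpha$* we tune $\alpha\in[1,3/2]$.

**Step 1: available iterations.** Suppose a run never terminates, and its epochs end only through the limit $T$ or the third restart condition. An epoch starting after $k$ iterations then has length $\min\{T,\max\{1,\lceil9k/16\rceil\}\}$.

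Apart from the first epoch, an epoch shorter than $T$ starts with $k<2T$ and multiplies $k$ by at least $25/16$. So at most $2+2.25\ln(2T)\le S/2$ epochs are shorter than $T$. The run makes at least $H/2$ iterations.

**Step 2: neutralizing the preconditioner.** Call a square matrix $C$ *balanced* if all its rows and columns have the same multiset of absolute values. Let $M$ be the largest of these values. Given data $(C,c,q,\ell,u)$ and $\beta>0$, we give PDLP the instance

$$(\beta^2C/M,\ \beta c/M,\ \beta q/M,\ \ell/\beta,\ u/\beta).$$

The first Ruiz round turns this into $(C/M,c/M,q/M,\ell,u)$, and the other rounds do nothing. Then $D_1=aI$ and $D_2=bI$, where the scalars $a,b$ depend only on $C$ and $\alpha$.

Use Ruiz coordinates, and rename $ab\eta/M$ as $\eta$ and $a\omega/b$ as $\omega$. Substitution shows that the run is that of unpreconditioned PDLP on $(C,c,q,\ell,u)$, with four changes:

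1. The initial weight is $a/b$ whenever $b\|c\|_2/M<10^{-12}$.
2. A weight update requires $\|\Delta x\|_2>10^{-12}b$ and $\|\Delta y\|_2>10^{-12}a$.
3. Up to a constant factor, $\mathtt{kkt}^2=b^2\omega^2\|r_p\|_2^2+a^2\omega^{-2}\|r_d\|_2^2+(o_d-o_p)^2$.
4. The constant $1$ becomes $M$ in the gap test and $M/\beta$ in the two feasibility tests.

We work with this description from now on.

**Step 3: the ring.** Fix $J\ge2$ and put $w=2^{J+1}+1$. Label the $2^J$ intervals $[(2l-1)/w,2l/w]$, $1\le l\le2^J$, as $I_\sigma$ with $\sigma\in\{0,1\}^J$.

Let $g_0,\dots,g_J:\mathbb R\to[0,1]$ be continuous, zero outside $(0,1)$, and affine between consecutive multiples of $1/w$. On each $I_\sigma$, let $g_0$ rise from $0$ to $1$, and let $g_j=\sigma_j$ for $j\ge1$. Then

$$g_j(r)=\sum_{l=0}^ws_{jl}\,(r-l/w)_+,\qquad|s_{jl}|\le2w.$$

A *layer vector* is a nonnegative vector $v=(v_*,v_0^+,v_0^-,\dots,v_J^+,v_J^-)$. Write $v_j=v_j^+-v_j^-$. Let $E$ be the matrix whose rows compute:

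- the *carrier* $v_*$;
- the *hinges* $v_0-(l/w)v_*$ for $0\le l\le w$;
- the *probes* $v_j$ for $1\le j\le J$;
- the *sink*, equal to $w$ times the sum of all coordinates.

Let the nonnegative matrix $F$ map these values back to a layer vector. It copies the carrier to $v_*$, and sends hinge $l$ to $v_j^\pm$ with weight $(\pm s_{jl})_+$. If $v_*>0$, then $v'=F(Ev)_+$ satisfies

$$v'_*=v_*,\qquad v'_j=v_*\,g_j(v_0/v_*). \tag{5}$$

The $w+J+2$ rows of $E$ other than the sink have entries in $[-1,1]$. Hence, in every coordinate,

$$E^\top(Ev)_+\ge(w^2-w-J-2)\|v\|_1\ge\|v\|_1. \tag{6}$$

Let $Z$ have two *driver* columns. The first has a single entry $1$ in coordinate $v_*$, and the second has a single entry $11$ in coordinate $v_0^+$. Define

$$R=\begin{pmatrix}E^\top&-F&-Z\\-F&E^\top&0\end{pmatrix}.$$

Its two row blocks are the *layers*. It has at most $2w$ rows, at most $4w$ columns, and entries of magnitude at most $2w$. Since $F,Z\ge0$,

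$$\big(R^\top(v,0)\big)_+=((Ev)_+,0,0),\qquad -R\big(R^\top(v,0)\big)_+=\big(-E^\top(Ev)_+,\ F(Ev)_+\big). \tag{7}$$

The symmetric identities hold for $(0,v)$.

**Step 4: the constraint matrix.** The *core* has ring variables $z$, indexed by the columns of $R$, and four further variables $x_{\rm sl},x_{\rm off},x_{\rm bal},x_{\rm jump}$. For a small $\delta>0$, its constraints are

$$\begin{aligned}Rz&\ge0&&\text{(ring)},\\ \delta(z_{\rm dr1}+z_{\rm dr2})+\delta^2x_{\rm sl}+(1-2\delta-\delta^2)x_{\rm bal}&\ge\kappa&&\text{(clock)},\\ -x_{\rm jump}&\ge-\chi&&\text{(pulse)}.\end{aligned}$$

Here $z_{\rm dr1},z_{\rm dr2}$ are the drivers, and $\kappa,\chi$ are fixed below. The largest magnitude $M$ in this matrix satisfies $11\le M\le2w$.

Place the core matrix inside the upper left quarter of a $10w\times10w$ matrix $B$. Fill the lower right quarter with $M/4$, and set all remaining entries to zero. View $B$ as a function on the group $\mathbb Z_{10w}^2$, and define

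$$C_{p,p'}=B(p+p'),\qquad p,p'\in\mathbb Z_{10w}^2.$$

The matrix $C$ is balanced, has order $100w^2$, and contains $B$ on the rows $(j,0)$ and columns $(0,i)$.

Fix every non-core variable at zero, with zero cost. Make every non-core row an inequality with a very negative right-hand side, chosen last. These rows then stay satisfied and their dual variables stay zero. They also make $\|q\|_2$ so large that the primal feasibility test always passes.

At $\alpha=1$ we have $a=b$. To evaluate $a/b$ at $\alpha=3/2$, let $\Sigma_p=\sum_{j,i}|B_{ji}/M|^p$. The lower right quarter ensures $\Sigma_{3/2}/\Sigma_{1/2}\le(1+\frac18)/(1+\frac12)=\frac34$. For (E), (P) and (N) respectively, $a/b$ equals

$$\Sigma_2^{-1/2},\qquad(\Sigma_{3/2}/\Sigma_{1/2})^{1/2},\qquad\Sigma_{3/2}^{1/3}/\Sigma_{1/2}.$$

Each is below $0.9$. So as $\alpha$ ranges over $[1,3/2]$, the ratio $a/b$ covers

$$\Omega=[1-\tfrac1{20H},\,1].$$

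As $\delta\to0$, both $a$ and $b$ converge uniformly on $[1,3/2]$ to positive continuous functions.

**Step 5: constants and instances.** The number $\eta_1=1/\|C\|_\infty$ does not depend on $\delta$, and $1/(200w^3)\le\eta_1\le1/11$. Put

$$\eta_{i+1}=(1+(i+1)^{-0.6})\eta_i,\qquad i_0=\lceil H/8\rceil,\qquad\eta_*=\eta_{i_0}.$$

The ratio $\eta_*/\eta_1$ is at least exponential in $H^{0.4}$. So, when $C_0$ is large, we can choose $J\ge2$ of order $\min\{\log\min(n,m),H^{0.4}\}$ with

$$100w^2\le\min(n,m),\qquad\eta_*^2\ge15000H^2w^7. \tag{8}$$

For $\omega\in\Omega$, let $\omega_1=1$ in case $\theta$ and $\omega_1=\omega$ in case $\alpha$. Define

$$Y_i(\omega)=\kappa\big(\omega_1\eta_1+\omega(\eta_2+\dots+\eta_i)\big),\qquad\bar Y_i=Y_i(1).$$

Since $\eta_{i-1}\le\eta_i\le2\eta_{i-1}$, for $2\le i\le H$ we have

$$(1-\tfrac1{20H})\bar Y_i\le Y_i\le\bar Y_i,\qquad\tfrac13\bar Y_i\le\bar Y_{i-1}\le(1-\tfrac1H)\bar Y_i. \tag{9}$$

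Put $g_*=\varepsilon M/(1-\varepsilon)$, and choose $\kappa>0$ so that $\kappa\bar Y_H=g_*/20$. In case $\alpha$, set $\chi=0$. In case $\theta$, choose $\chi\ge\kappa$ so large that $\eta_1\chi>2\cdot10^{-12}a$ for all small $\delta$.

Write $Y_{i_0-1}(\Omega)=[U,U+\xi]$. Then $\xi/\bar Y_{i_0-1}$ lies in $[\frac1{40H},\frac1{20H}]$, so (9) gives $U-10\xi\ge\bar Y_{i_0-2}$. Define the scales

$$\gamma_{i_0-1}=10\delta\xi,\qquad\gamma_i=2\eta_i^2\gamma_{i-1}\quad(i\ge i_0).$$

They grow by a factor of at least $3$ per iteration. Checking $i=i_0$ and then using (9), we get

$$\delta\bar Y_i/\gamma_i\le6H/\eta_*^2\qquad(i_0\le i\le H). \tag{10}$$

There is one instance for each pair $(k,j)$ with $i_0<k\le H/4$ and $1\le j\le J$. Put $G_k=g_*+\kappa(1-\frac1{2H})\bar Y_k$. The bounds and costs of instance $(k,j)$ are as follows.

| Variable | Bounds | Cost |
|---|---|---|
| the two carriers and the two $j$th probes | $[0,\infty)$ | $0$ |
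| $z_{\rm dr1}$, $z_{\rm dr2}$ | $[0,1]$ | $\delta(U-10\xi)$, $\ \delta U$ |
| other ring variables | $[0,1]$ | $0$ |
| $x_{\rm sl}$ | $[0,\kappa/\delta^2]$ | $2\delta^2\bar Y_H$ |
| $x_{\rm off}$ | $[0,G_k/\delta^2]$ | $-\delta^2$ |
| $x_{\rm bal}$ | $\{0\}$ | $c_{\rm bal}$ |
| $x_{\rm jump}$ | $\{\chi\}$ | $0$ |

Choose $\beta$ with $M/\beta\le\gamma_{i_0}/4$. By (8) and (10), the costs other than $c_{\rm bal}$ have norm at most $\gamma_{i_0}$ for small $\delta$. So we can choose $c_{\rm bal}$ with

$$\varepsilon(M/\beta+\|c\|_2)=1.25\,\gamma_k. \tag{11}$$

Then $\|c\|_2=O(\delta)$. Here and below, constants in $O(\delta)$ may depend on $H,w,\varepsilon$, but they are uniform in the tuned parameter.

Each instance is feasible: take $x_{\rm sl}=\kappa/\delta^2$, $x_{\rm jump}=\chi$ and all other variables zero. Each is bounded, because every variable with nonzero cost is bounded.

**Step 6: the reference run.** For $\omega\in\Omega$, run (2) on the core for $H$ iterations from the origin. Use the step sizes $\eta_i$, the weight $\omega_1$ in the first iteration, and the weight $\omega$ afterwards. Ignore the upper bounds on $z$, $x_{\rm sl}$ and $x_{\rm off}$. This run is continuous in $\omega$ and does not depend on $(k,j)$.

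At $\delta=0$, after iteration $i\ge1$ the clock's dual variable is $Y_i$, the pulse's dual variable is $\eta_1\chi$, and $x_{\rm jump}=\chi$. All other coordinates are zero.

The run is a finite composition of locally Lipschitz maps. So for small $\delta$ it differs from these values by $O(\delta)$, uniformly on $\Omega$. In particular, the ignored bounds are never reached. The clock's dual variable $y^i_{\rm cl}$ is at most $2\bar Y_i$, so $x_{\rm sl}$ stays zero and has nonnegative reduced cost.

**Lemma D.1.** For small $\delta$, the ring's dual vector is zero before iteration $i_0$. For $i_0\le i\le H$, it equals $\gamma_iv^i$ on one layer and zero on the other, where $0.99\le v^i_*\le1.11$. With $r^i=v_0^i/v_*^i$ and $\zeta=1/(100Hw)$, for $i_0<i\le H$ and $0\le j\le J$ we have

$$|v_*^i-v_*^{i-1}|\le\zeta,\qquad|v^i_j-v_*^{i-1}g_j(r^{i-1})|\le2\zeta. \tag{12}$$

Moreover, for every sequence $\sigma^{i_0},\dots,\sigma^{H-1}$ in $\{0,1\}^J$, some $\omega\in\Omega$ gives $r^i\in I_{\sigma^i}$ for all $i_0\le i<H$.

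*Proof.* Since $\bar Y_{i_0-2}\le U-10\xi$, the drivers and the rest of the ring stay zero through iteration $i_0-1$. Until then $y_{\rm cl}^i=Y_i$ exactly.

For $i\ge i_0$, let $V^i$ be the ring's dual vector divided by $\gamma_i$, and let $h^i=\omega z^i/(\eta_i\gamma_{i-1})$. Set $V^{i_0-1}=0$, $h^{i_0-1}=0$ and $\mu_i=1/(2\eta_i\eta_{i-1})$. Then (2) reads

$$h^i=\big(R^\top V^{i-1}+\mu_ih^{i-1}+\iota^i\big)_+,\qquad V^i=\Big(-Rh^i+\frac{\mu_i}2Rh^{i-1}+\frac{V^{i-1}}{2\eta_i^2}\Big)_+.$$

The vector $\iota^i$ is supported on the drivers, where it equals

$$\frac{\delta}{\gamma_{i-1}}\big(y_{\rm cl}^{i-1}-U+10\xi,\ \ y_{\rm cl}^{i-1}-U\big).$$

At $i=i_0$ this is $(1+t/10,\,t/10)$, where $t=(Y_{i_0-1}-U)/\xi$ ranges over $[0,1]$. So $V^{i_0}$ lies on the first layer, with $v_*^{i_0}\in[1,1.1]$. The ratio $r^{i_0}=11t/(10+t)$ ranges over $[0,1]$.

We continue by induction, also maintaining

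$$|v_0^i|\le2,\qquad\|V^i\|_\infty\le6w^2,\qquad\|h^i\|_\infty\le7w^4.$$

Let $i>i_0$. By (10), $\|\iota^i\|_\infty\le12H/\eta_*^2$. Therefore

$$\|h^i-(R^\top V^{i-1})_+\|_\infty\le16Hw^4/\eta_*^2.$$

By (7), the entries of $(R^\top V^{i-1})_+$ are at most $w\|v^{i-1}\|_1\le6w^4$. This gives the bound on $h^i$.

The absolute row sums of $R$ are at most $8w^2$. Hence $V^i=(-R(R^\top V^{i-1})_++e)_+$, where by (8)

$$\|e\|_\infty\le(128Hw^6+14w^6+3w^2)/\eta_*^2\le\zeta.$$

By (6) and (7), the previously active layer becomes exactly zero. The other layer is within $\zeta$ of $F(Ev^{i-1})_+$ in every coordinate. Now (5) gives (12), which keeps $v_*^i$ in $[0.99,1.11]$ and gives $|v_0^i|\le2$. The entries of $F(Ev^{i-1})_+$ are at most $4w(w+1)\le5w^2$, so the induction is complete.

Finally, (12) gives $|r^{i+1}-g_0(r^i)|\le3\zeta/0.99<1/w$. Suppose the image under $r^i$ of a closed subinterval of $\Omega$ contains $[1/w,1-1/w]$. By continuity, $r^i$ maps a smaller closed interval onto $I_{\sigma^i}$. On that interval $g_0(r^i)$ takes both values $0$ and $1$, so its image under $r^{i+1}$ again contains $[1/w,1-1/w]$. The resulting nested intervals give the required $\omega$. ∎

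**Step 7: PDLP follows the reference run.** We check PDLP's decisions by induction over the iterations, for small $\delta$.

*Step sizes.* A trial is accepted and gives $\eta'=\eta_{i+1}$ whenever $\bar\eta\ge9\eta_i$, because $9(1-2^{-0.3})>1+2^{-0.6}$. In the first iteration of case $\theta$, the numerator of $\bar\eta$ is at least $\chi^2$, and the denominator has magnitude $2\eta_1\chi^2+O(\delta)$. This suffices since $\eta_1\le1/11$. In every other trial the denominator is $O(\delta)$, while the clock keeps the numerator bounded away from zero.

*Candidates and restarts.* At the origin, at every iterate and at every average,

$$\|r_p\|_2=\kappa+O(\delta),\quad\|r_d\|_2=O(\delta),\quad o_p=O(\delta),\quad o_d=-(G_k-\kappa y_{\rm cl})+O(\delta). \tag{13}$$

In $o_d$, the pulse row cancels against $x_{\rm jump}$, and $x_{\rm off}$ contributes $-G_k$. Up to $O(\delta)$, the quantity $G_k-\kappa y_{\rm cl}$ lies in $[0.95g_*,1.05g_*]$.

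Any two KKT errors computed with the same weight therefore have ratio above $0.8$. So the first two restart conditions never hold. An average of two or more iterates has a strictly smaller clock value than the current iterate, by an amount bounded below independently of $\delta$. It therefore has a larger KKT error. So the candidate is always the current iterate.

*Weights.* Since $\|c\|_2=O(\delta)$, the initial weight is $a/b$.

In case $\alpha$, every primal displacement is $O(\delta)$, so the weight never changes. By Step 4, it can be made equal to any $\omega\in\Omega$.

In case $\theta$, the initial weight is $1$ and the first epoch has one iteration. By the choice of $\chi$, the weight is then updated to $\varrho^\theta$, where

$$\varrho=\eta_1\sqrt{\chi^2+\kappa^2}/\chi+O(\delta)<1/2.$$

The number $\varrho$ is the same for all instances. Later primal displacements are $O(\delta)$, so there is no further update. As $\theta$ ranges over $[0,1]$, the weight covers $\Omega$.

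Thus, for every $\omega\in\Omega$, a single parameter value makes PDLP follow the reference run on all instances until it stops.

**Step 8: termination.** Consider instance $(k,j)$. By (13), the gap test at iteration $i$ reduces, as $\delta\to0$, to $G_k-\kappa Y_i\le g_*$. This is equivalent to $Y_i\ge(1-\frac1{2H})\bar Y_k$. By (9), it fails strictly for $i<k$ and holds strictly for $i=k$. The same outcomes hold for small $\delta$.

Only variables with an infinite bound contribute to $r_d$. So, by (7), for $i\ge i_0$,

$$\|r_d\|_2=\gamma_i\sqrt{(v_*^i)^2+(v_j^i)_+^2}.$$

By (11), the tolerance is $1.25\gamma_k$. For $i>k$ the residual is at least $2.97\gamma_k$, so the test fails. For $i=k$ and $r^{k-1}\in I_\sigma$, Lemma D.1 shows that the residual is below $1.2\gamma_k$ if $\sigma_j=0$, and above $1.3\gamma_k$ if $\sigma_j=1$.

Hence the run stops at iteration $k\le H/4$ when $\sigma_j=0$. When $\sigma_j=1$ it never passes the termination test, and Step 1 shows that it makes at least $H/2$ iterations. By Lemma D.1, these bits can be prescribed independently for all $J(\lfloor H/4\rfloor-i_0)$ instances. ∎
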